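# THE EXTENSIVE 1-MEDIAN PROBLEM WITH RADIUS: FASTER ALGORITHMS AND A CONDITIONAL LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the extensive 1-median problem with radius, a ball is placed on a network $G=(V,E)$ so as to minimize a conic combination of its radius and the total weighted distance from the vertices to it. Nhan, Hung and Nguyen solved the problem in $O(|E||V|^3)$ time, and $O(|E||V|\log|V|)$ time is known for a special case with unit weights. For arbitrary positive vertex weights, we give an algorithm that takes $O(|E||V|\log|V|)$ time for real edge lengths and $O(|E||V|)$ time for polynomially bounded integer lengths. We then go below cubic time on dense networks. For each fixed $\mu<3-\omega$, where $\omega$ is the exponent of matrix multiplication, instances with integer lengths at most $|V|^\mu$ are solved exactly in expected time $O(|V|^{3-\delta})$ with $\delta=\delta(\mu)>0$. Finally, under the Orthogonal Vectors Hypothesis, the bound $O(|E||V|)$ admits no polynomial improvement once integer lengths up to $|V|$ are allowed.

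**Keywords:** extensive facility, median problem, absolute center, matrix multiplication, orthogonal vectors.

**Mathematics Subject Classification:** 90B10, 90C35, 68Q25.

## 1. INTRODUCTION

### 1.1. LITERATURE REVIEW

The median and the center are the two standard criteria for locating a facility on a network. A 1-median can be sought among the vertices, whereas a center may lie inside an edge. Kariv and Hakimi [7] found such an *absolute* 1-center, for unit vertex weights, in $O(|E||V|+|V|^2\log|V|)$ time. Hassin and Tamir [5] showed that this problem is equivalent to finding a spanning tree of minimum diameter.

Nhan, Hung and Nguyen [9] introduced a facility in the shape of a ball whose radius has a price. By evaluating all members of a finite dominating set, they solved the problem on general networks in $O(|E||V|^3)$ time [9, Theorem 2.2]. They also studied trees, which we do not treat separately.

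Their model is related to older ones. By a formula of Ogryczak and Tamir [10], optimizing the radius leaves the sum of the $k$ largest distances when the weights are one and the relative price $k$ of the radius is an integer. General weights give, up to a factor, the conditional median of Ogryczak and Zawadzki [11]. The unweighted $k$-centrum problem is therefore a special case. To our knowledge, the best bound for it on general networks is $O(|E||V|\log|V|)$; see Tamir [17] and Kalcsics *et al.* [6]. Zhang [20] obtained the same bound for the related problem of minimizing the $k$-th smallest distance. All these bounds are at least cubic on dense networks.

Recently, Alman and Vassilevska Williams [2] computed all distances of a network in truly subcubic time. This gives a subcubic algorithm when the ball must be centered at a vertex, but it does not cover interior points of edges. In this paper we allow all centers and arbitrary positive weights, and we prove the following.

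1. The problem is solvable in $O(|E||V|\log|V|)$ time for real lengths, and in $O(|E||V|)$ time for polynomially bounded integer lengths (Theorem 2.3).
2. For integer lengths at most $M$, it is solvable deterministically in $M^2|V|^{\omega+o(1)}$ time. If $M\le|V|^\mu$ for a fixed $\mu<3-\omega$, it is solvable in truly subcubic expected time (Theorem 3.6).
3. Under the Orthogonal Vectors Hypothesis, the exponent in item 1 is optimal at every edge density, and the subcubic bound in item 2 does not extend to $\mu=1$ (Theorem 4.2).

The bound for real lengths improves on [9], but in the $k$-centrum case it only matches the known one. The bounds for integer lengths improve on that case too, those of item 2 on sufficiently dense networks. Item 2 covers $\mu\le0.628$, as $\omega<2.372$ [1], and it covers every $\mu<3/4$ with the bound $\omega\le9/4$ of the preprint [12]. If $\omega=2$, items 2 and 3 meet at $\mu=1$.

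### 1.2. PROBLEM SETTING

Let $G=(V,E)$ be a simple connected undirected graph with $n=|V|$, lengths $\ell_e>0$ and weights $w_z>0$. Write $A(G)$ for the set of points of $G$, $d$ for the shortest path distance, and $W(Z):=\sum_{z\in Z}w_z$. Given $\alpha,\beta\ge0$, the problem of [9] is to find a ball $B(x,r)$, with $x\in A(G)$ and $r\ge0$, that minimizes
$$F(x,r):=\alpha r+\beta\sum_{z\in V}w_z\max\{0,d(x,z)-r\}.$$
We use a RAM with $O(\log n)$-bit words. Arithmetic operations and comparisons on real data have unit cost.

The cases $\alpha=0$ and $\beta=0$ are trivial, so we scale to $\beta=1$ and write $k:=\alpha$. If $k\ge W(V)$, then $r=0$ is optimal for every $x$, and the optimal centers are the same as for $k=W(V)$. Hence we assume $0<k\le W(V)$.

Let $\mathcal O(x,r):=\{z\in V:d(x,z)>r\}$ and
$$\rho(x):=\max\{r: W(\{z:d(x,z)\ge r\})\ge k\}.$$
Then $\rho(x)$ is the distance from $x$ to some vertex, and $|\rho(x)-\rho(x')|\le d(x,x')$. The function $F(x,\cdot)$ is convex on $\mathbb R$. Its right derivative $k-W(\mathcal O(x,r))$ is non-positive for $r<\rho(x)$ and positive for $r\ge\rho(x)$. Our task is therefore to minimize the continuous function
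$$f(x):=\min_{r\in\mathbb R}F(x,r)=F(x,\rho(x)).$$

Section 2 studies $f$ on one edge and derives the algorithm for general graphs. Section 3 treats all edges simultaneously when the lengths are small integers. Section 4 contains the lower bound.

## 2. ON GENERAL GRAPHS

Fix an edge $e=(u,v)$ of length $\ell$, and put $A_z:=d(u,z)$ and $B_z:=d(v,z)$. Let $x_t$ be the point of $e$ at position $t\in[0,\ell]$, measured from $u$. We describe the pair $(x_t,r)$ by
$$a:=r-t,\qquad b:=r-\ell+t.$$
This maps $[0,\ell]\times\mathbb R$ bijectively onto the strip $|a-b|\le\ell$, and
$$t=\frac{\ell+b-a}{2},\qquad r=\frac{a+b+\ell}{2},\qquad d(x_t,z)-r=\min\{A_z-a,\,B_z-b\}.$$

A *key* for $u$ is a map $\xi_u:V\to\mathbb Z$ such that $d(u,y)>d(u,z)$ implies $\xi_u(y)>\xi_u(z)$. Given keys for $u$ and $v$, we say that $y$ *dominates* $z$ if $\xi_u(y)>\xi_u(z)$ and $\xi_v(y)>\xi_v(z)$. In that case $A_y\ge A_z$ and $B_y\ge B_z$. Define
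$$Q(i,j):=W(\{y:\xi_u(y)>i,\ \xi_v(y)>j\}),\qquad S:=\{z:Q(\xi_u(z),\xi_v(z))<k\}.$$
Thus $S$ consists of the vertices whose dominators weigh less than $k$. It is a weighted form of the $k$-skyband of [14]. Finally, let
$$\Phi(a,b):=\frac k2(a+b+\ell)+\frac12\sum_{z\in S}w_z\Big(|A_z-a|+|B_z-b|-|(A_z-B_z)-(a-b)|\Big).$$
This function depends only on the three separate weight distributions of $A_z$, $B_z$ and $A_z-B_z$ over $S$. Nevertheless, it determines $f$ on the edge.

**Proposition 2.1.** *For every $t\in[0,\ell]$ we have $f(x_t)=\min_{r\in\mathbb R}\Phi(r-t,r-\ell+t)$, and the minimum is attained at $r=\rho(x_t)$.*

*Proof.* Write $x=x_t$ and $\rho=\rho(x)$, and let $F_S$ be $F$ with the sum restricted to $S$. We first show that
$$\mathcal O(x,r)\subseteq S\quad\text{or}\quad W(\mathcal O(x,r)\cap S)\ge k. \tag{2.1}$$
If the inclusion fails, choose $z\in\mathcal O(x,r)\setminus S$ with largest $\xi_u(z)$. Its dominators weigh at least $k$ and lie in $\mathcal O(x,r)$. By the choice of $z$, they also lie in $S$. This proves (2.1).

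For $r\ge\rho$ we have $W(\mathcal O(x,r))<k$, so (2.1) gives $F_S(x,r)=F(x,r)$. For $r<\rho$ we have $W(\mathcal O(x,r))\ge k$, so both alternatives in (2.1) give $W(\mathcal O(x,r)\cap S)\ge k$. Hence $F_S(x,\cdot)$ is nonincreasing up to $\rho$. Its minimum is thus attained at $\rho$ and equals $f(x)$.

Next, $\frac12(|p|+|q|-|p-q|)$ equals $\min\{|p|,|q|\}$ if $pq>0$, and zero otherwise. It is therefore at least $\max\{0,\min\{p,q\}\}$, with equality unless $p,q<0$. Consequently $\Phi(a,b)\ge F_S(x,r)$, with equality unless some $z\in S$ has $A_z<a$ and $B_z<b$. For $r=\rho$, such a vertex would be dominated by every $y$ with $d(x,y)\ge\rho$. These vertices weigh at least $k$, contrary to $z\in S$. □

Let $a_1<\dots<a_p$ and $b_1<\dots<b_q$ be the distinct values of $A_z$ and $B_z$ on $S$. Put
$$W^A_i:=W(\{z\in S:A_z\le a_i\}),\qquad W^B_j:=W(\{z\in S:B_z\le b_j\}),\qquad W^A_0:=W^B_0:=0.$$

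**Proposition 2.2.** *The minimum of $f$ on $e$ is attained at $u$ or $v$, or it equals $\Phi(a_i,b_j)$ for a pair with $|a_i-b_j|\le\ell$ and*
$$W^A_{i-1}+W^B_{j-1}\le W(S)-k<W^A_i+W^B_j. \tag{2.2}$$
*In the latter case it is attained at $t=(\ell+b_j-a_i)/2$.*

*Proof.* By Proposition 2.1, $\Phi$ attains a minimum on the strip, and this is the minimum of $f$ on $e$. As $\Phi\ge k(a+b+\ell)/2$, we can choose a minimizer $(a,b)$ with largest $a+b$. If $|a-b|=\ell$, the corresponding point is $u$ or $v$.

Suppose that $|a-b|<\ell$. If $a$ is none of the $a_i$, then $\Phi(\cdot,b)$ is concave near its minimizer $a$, and hence constant there. We could then increase $a$, a contradiction. Thus $a=a_i$ for some $i$, and likewise $b=b_j$ for some $j$.

The left and right derivatives of $s\mapsto\Phi(a+s,b+s)$ at zero are
$$k-W(S)+W^A_{i-1}+W^B_{j-1}\qquad\text{and}\qquad k-W(S)+W^A_i+W^B_j.$$
The first is non-positive by minimality. The second is positive by the choice of $(a,b)$, since $\Phi$ is piecewise linear. This is (2.2). The last assertion follows from Proposition 2.1. □

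---

**Algorithm 1** Finds an optimal ball on a general graph.

1. Compute all distances. For every vertex $u$, sort $V$ by distance from $u$, let $\xi_u(z)$ be the rank of $z$, and record $u$ with the value $f(u)$.
2. For every edge do the following.
   - Find $S$, and sort it by $A_z-B_z$. Set $(i,j):=(1,q)$.
   - While $i\le p$ and $j\ge1$, perform two operations. First, if $|a_i-b_j|\le\ell$, record the point $x_{(\ell+b_j-a_i)/2}$ with the value $\Phi(a_i,b_j)$. Second, increase $i$ by one if $W^A_i+W^B_{j-1}\le W(S)-k$, and decrease $j$ by one otherwise.
3. Output $B(x,\rho(x))$ for a recorded point $x$ of smallest value.

---

The walk in Step 2 visits every pair $(i^*,j^*)$ satisfying (2.2). Indeed, it decreases $j$ at $(i^*,j)$ with $j>j^*$, and it increases $i$ at $(i,j^*)$ with $i<i^*$. By Proposition 2.1, each recorded value is at least the value of $f$ at the recorded point. By Proposition 2.2, one recorded value is the optimum. So the algorithm is correct.

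We turn to the running time. The numbers $j(i):=\min\{j\ge0:Q(i,j)<k\}$ are nonincreasing in $i$. Since the keys are ranks, a unit change of $i$ or $j$ changes $Q(i,j)$ by the weight of at most one vertex, which is found in constant time. One walk from $(0,n)$ therefore gives all $j(i)$, and hence $S=\{z:\xi_v(z)\ge j(\xi_u(z))\}$, in $O(n)$ time.

In Step 2, each of $a_i$, $b_j$ and $a_i-b_j$ moves monotonically. Prefix sums and three pointers thus evaluate $\Phi$ along the whole walk in $O(n)$ time. Each edge therefore costs $O(n)$ time and one sorting.

For real lengths we use Dijkstra's algorithm and merge sort. For polynomially bounded integer lengths we use radix sort, which takes $O(n)$ time, and Thorup's algorithm [18], which finds the distances from one source in an undirected graph with word-size positive integer lengths in $O(|E|)$ time. We have proved the following.

**Theorem 2.3.** *For arbitrary positive vertex weights, the extensive 1-median problem with radius is solvable deterministically in $O(|E||V|\log|V|)$ time. If the lengths are integers bounded by a fixed polynomial in $|V|$, the time is $O(|E||V|)$.*

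**Example 2.4.** Take a triangle $u,v,y$ with $\ell_{uv}=4$ and $\ell_{uy}=\ell_{vy}=3$. Attach leaves $u'$ and $v'$ to $u$ and $v$ by edges of length 4. Let all weights be 1 and $k=3/2$. On $(u,v)$, with the distances as keys, we get $S=\{u,v,u',v'\}$. The walk visits $(a,b)=(0,8),(0,4),(4,4),(4,0)$. The first pair is outside the strip, and the others have values $10,9,10$. The best ball on this edge is centered at its midpoint and has radius 6.

## 3. ON GRAPHS WITH SHORT EDGES

In this section the lengths are integers in $[1,M]$ with $M\le n$. All distances can then be computed deterministically in $Mn^{\omega+o(1)}$ time by the algorithm of Shoshan and Zwick [16]. We shall find the distributions that define $\Phi$, for all edges, without listing the sets $S$.

We need two tools. The first is the usual encoding of small integers as exponents; see [3].

**Lemma 3.1.** *For each $u\in V$, let sets $Z_u,Z'_u\subseteq V$ and maps $\eta_u:Z_u\to\{0,\dots,\sigma\}$ and $\eta'_u:Z'_u\to\{0,\dots,\sigma\}$ be given, where $1\le\sigma=O(n)$. The weight distributions of $\eta_u-\eta'_v$ on $Z_u\cap Z'_v$, for all pairs $(u,v)$, can be computed in $\sigma n^{\omega+o(1)}$ time.*

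*Proof.* Let $y$ be an indeterminate. Put $X[u,z]=w_zy^{\eta_u(z)}$ for $z\in Z_u$ and $Y[z,v]=y^{\sigma-\eta'_v(z)}$ for $z\in Z'_v$, with zeros elsewhere. The required weights are the coefficients of $(XY)[u,v]$. Fast matrix and polynomial multiplication give the bound. □

**Theorem 3.2** (see [2, Theorem 1])**.** *For every $\kappa>0$ there is $\gamma(\kappa)>0$ with the following property. Let $D\le N^{0.1}$, and let $X$ and $Y$ be zero-one matrices of sizes $N\times D$ and $D\times N$. Any prescribed set of at most $N^2/D^\kappa$ entries of the integer matrix $XY$ can be computed deterministically in $O(N^2/D^{\gamma(\kappa)})$ time.*

Fix a constant integer $L\ge1$, and set
$$K:=\lceil n/M\rceil,\qquad g:=\lceil(3M+1)^{1/L}\rceil,\qquad H:=g^L=O(M).$$
We choose new keys. For a vertex $u$, go through the integers $s\ge\rho(u)-2M$ in increasing order. Split the vertices at distance $s$ from $u$ into the fewest groups of size at most $K$, using one empty group if there are no such vertices. Number all groups consecutively by $1,2,\dots$, and let $\xi_u(z)$ be the number of the group of $z$. The remaining vertices get the negative key $d(u,z)-\rho(u)+2M$. Runs of empty groups can be skipped, so all keys, and all values $\rho(u)$ and $f(u)$, are found in $O(n^2\log n)$ time.

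For an edge $(u,v)$ we have
$$\xi_u(z)>H\ \Rightarrow\ z\in S,\qquad\qquad \xi_u(z)\le0\ \Rightarrow\ z\notin S, \tag{3.1}$$
and the same holds for $v$. To see the first implication, note that at most $2M+1+n/K\le H$ groups have $s\le\rho(u)$. Hence $z$ and its dominators lie in $\mathcal O(u,\rho(u))$, which weighs less than $k$. For the second, we have $A_z<\rho(u)-2M$. Every $y$ with $A_y\ge\rho(u)$ then satisfies $B_y\ge A_y-M>A_z+M\ge B_z$ and dominates $z$. These vertices weigh at least $k$.

Let $\hat\xi_u:=\min\{\max\{\xi_u,0\},H+1\}$. The *profile* of a set $Z\subseteq V$ for the edge $(u,v)$ consists of the three weight distributions of $\hat\xi_u(z)$, $\hat\xi_v(z)$ and $A_z-B_z$ over $Z$. It has $O(M)$ entries, and profiles add over disjoint unions.

**Proposition 3.3.** *Given the profile of $S$, the minimum of $f$ on the edge and a point attaining it can be found in $O(M\log n)$ time.*

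*Proof.* By Proposition 2.2, it suffices to compute $f(x_t)$ when $2t$ is an integer. For such $t$, the pair $(\rho(x_t)-t,\ \rho(x_t)-\ell+t)$ is integral. As $\rho$ is 1-Lipschitz, this pair lies in the box
$$[\rho(u)-2M,\rho(u)]\times[\rho(v)-2M,\rho(v)].$$
By Proposition 2.1, $f(x_t)$ is thus the minimum of $\Phi$ over the integer points of the box with $b-a=2t-\ell$.

In the terms $|A_z-a|$ and $|B_z-b|$ of $\Phi$, replace $A_z$ and $B_z$ by their projections onto the two intervals defining the box. Call the result $\Phi'$. Then $\Phi-\Phi'$ is constant on the box. The projections are determined by $\hat\xi_u(z)$ and $\hat\xi_v(z)$, so prefix sums of the profile evaluate $\Phi'$ at an integer point in constant time. On each of the $O(M)$ lines $b-a=2t-\ell$, the function $\Phi'$ is convex and is minimized by binary search. This gives all $f(x_t)$ up to a common additive constant, which is fixed by the known value $f(x_0)=f(u)$. □

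For $0\le q\le L$, let $\sigma_q:=g^{L-q}$, and divide $(0,H]$ into $g^q$ half-open *intervals of level $q$* of length $\sigma_q$. By construction, at most $K\sigma_q=O(n/g^q)$ vertices have their key $\xi_u$ in such an interval, and their distances from $u$ differ by less than $\sigma_q$.

A *cell of level $q$* of the edge $(u,v)$ is a product $C=(i_0,i_1]\times(j_0,j_1]$ of two such intervals. It *contains* the vertices $z$ with $(\xi_u(z),\xi_v(z))\in C$, and their profile has $O(\sigma_q)$ entries. If $q<L$, the cell splits into $g^2$ *children* of level $q+1$.

If $Q(i_0,j_0)<k$, all vertices of $C$ belong to $S$. If $Q(i_1,j_1)\ge k$, none does. In the remaining case we call $C$ *active*. Since $Q$ is nonincreasing in both arguments, each diagonal of cells in direction $(1,1)$ has at most one active cell. So an edge has fewer than $2g^q$ active cells of level $q$, and a cell has fewer than $2g$ active children. For $i_0\le i\le i_1$ and $j_0\le j\le j_1$, inclusion and exclusion give
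$$Q(i,j)=Q(i,j_1)+Q(i_1,j)-Q(i_1,j_1)+W(\{y\text{ in }C:\xi_u(y)>i,\ \xi_v(y)>j\}). \tag{3.2}$$

We use two settings of the parameters.

- **Setting I.** $L=1$.
- **Setting II.** $M=\lceil n^\mu\rceil$ with $0<\mu<3-\omega$. The constant $L$ is so large that $\theta:=\mu/L$ satisfies $\theta\le1/25$ and $\omega+\mu+3\theta<3$. Then $g=\Theta(n^\theta)$. We assume that $n$ is sufficiently large.

In Setting II, put $\delta_{L-1}:=\theta$ and, for $q=L-2,\dots,0$,
$$\delta_q:=\tfrac18\min\{\delta_{q+1},\ \theta\,\gamma(\delta_{q+1})\}.$$
For $1\le q<L$, each vertex independently becomes a *pivot of level $q$* with probability $g^qn^{\delta_q-1}$. In both settings, level 0 has one formal pivot, regarded as having key 1 for every vertex. It thus lies in the level 0 cell of every edge.

The cells containing a common pivot will be refined together by Lemma 3.1. Cells without a pivot tend to be small, and we shall list their vertices. A similar division into many and few witnesses was used for triangle problems by Chan, Vassilevska Williams and Xu [4].

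---

**Algorithm 2** Finds the profile of $S$ for every edge.

1. For every edge $e=(u,v)$, let $\Pi_e$ be the profile of $\{z:\xi_u(z)>H\text{ or }\xi_v(z)>H\}$. Compute $Q$ on the upper and right sides of the level 0 cell. Declare this cell *open*, and assign it to the formal pivot.
2. For $q=0,\dots,L-1$, do the following for all edges together.
   - (a) Compute the profiles of the children of all open cells of level $q$, and the values of $Q$ on their sides.
   - (b) If $q+1=L$, each child consists of one integer pair $(i,j)$. Add its profile to $\Pi_e$ if $Q(i,j)<k$, and skip (c) and (d).
   - (c) Add to $\Pi_e$ the profile of each child with $Q(i_0,j_0)<k$. If an active child contains a pivot of level $q+1$, declare it open and assign it to one such pivot. Declare the other active children *requested*.
   - (d) List the vertices of all requested cells, and add those belonging to $S$ to $\Pi_e$.
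3. Output all $\Pi_e$.

---

By (3.1) and the classification of cells, every vertex of $S$ is counted exactly once and no other vertex is counted. This holds for every choice of pivots. It remains to implement the steps.

**Proposition 3.4.** *Step 1 takes $Mn^{\omega+o(1)}$ time. Step 2(a) takes $g\sigma_qn^{\omega+o(1)}$ time per pivot of level $q$.*

*Proof.* In Step 1, split the set into three parts according to whether only $\xi_u$, only $\xi_v$, or both exceed $H$. Each part has the form $Z_u\cap Z'_v$. Lemma 3.1, with one of the two maps equal to zero, gives its distributions of $\hat\xi_u$ and $\hat\xi_v$. For $A_z-B_z$ we apply the lemma to the distances modulo $2M+1$, which suffices because $|A_z-B_z|\le M$. The values $Q(i,H)$ and $Q(H,j)$ are suffix sums of these distributions.

For a pivot $p$ of level $q$, let $I_u$ be the interval of level $q$ containing $\xi_u(p)$, or the empty set if there is none. A cell of $(u,v)$ assigned to $p$ must equal $I_u\times I_v$. Fix $c,c'\in\{1,\dots,g\}$. Let $Z_u$ and $Z'_u$ consist of the vertices whose key $\xi_u$ lies in the $c$-th and the $c'$-th subinterval of $I_u$, respectively. On each of these sets, keys and distances from $u$ vary by less than $\sigma_{q+1}$. After subtracting their minima, three applications of Lemma 3.1 give the profile of the child $(c,c')$ for all edges. Over all $c,c'$, this costs $g^2\sigma_{q+1}n^{\omega+o(1)}=g\sigma_qn^{\omega+o(1)}$.

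Inductively, $Q$ is known on the upper and right sides of each open cell. Process its children from the upper right to the lower left. Formula (3.2), with $i=i_0$ or $j=j_0$, gives $Q$ on the left and lower sides of a child from its other two sides and its profile. This takes $O(\sigma_{q+1})$ time per child. □

The listing step combines Theorem 3.2 with the merging of matrix rows by hashing, a device familiar from compressed matrix multiplication [13].

**Proposition 3.5.** *In Setting II, for $0\le q\le L-2$, the vertices of all requested cells of level $q+1$ can be listed in expected time $O(n^{3-\delta_q})$.*

*Proof.* Write $\delta=\delta_q$, $\delta'=\delta_{q+1}$ and $\tau=4\delta$, so that $2\tau=\min\{\delta',\theta\gamma(\delta')\}$. Set
$$h:=\lceil n^{(\theta+\delta')/2}\rceil,\qquad D:=\lceil n^{\theta+\delta'-\tau}\rceil,\qquad N:=nh.$$
We treat the pivots of level $q$ one at a time. Their expected number is at most $g^qn^\delta$.

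For a given pivot, take $I_u$ as in the previous proof, and now let $Z_u:=\{z:\xi_u(z)\in I_u\}$. For $z\in Z_u$, let $c_u(z)\in\{1,\dots,g\}$ be the index of the subinterval containing $\xi_u(z)$. These data take $O(n^2)$ time per pivot, which is within the claimed bound. A requested child of a cell assigned to the pivot is described by a *request* $(u,v,c,c')$. It asks for all $z\in Z_u\cap Z_v$ with $c_u(z)=c$ and $c_v(z)=c'$. Each edge has fewer than $2g$ requests for this pivot. Storing the active cells by diagonals lets us recognize a requested cell in constant time.

Let $\varphi(z)$ be the number of sets $Z_u$ containing $z$. Then $\sum_z\varphi(z)\le nK\sigma_q$. We distinguish two kinds of vertices.

*Case 1.* $\varphi(z)\le n^{1-2\delta}$. For each such $z$, run through all pairs $u,v$ with $z\in Z_u\cap Z_v$, and report $z$ if it answers a request. The cost is of order
$$\sum\varphi(z)^2\le n^{2-2\delta}K\sigma_q=O(n^{3-2\delta}/g^q).$$
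Over all pivots, its expectation is $O(n^{3-\delta})$.

*Case 2.* $\varphi(z)>n^{1-2\delta}$. There are at most $K\sigma_qn^{2\delta}$ such vertices. Add dummies, and use a uniformly random permutation to split them into $J:=\lceil K\sigma_qn^{2\delta}/D\rceil$ blocks of size $D$. Two given vertices share a block with probability at most $1/J$. Since $\mu+3\theta<1$, we have $D\le K$, and so $JD=O(n^{1+2\delta}/g^q)$.

Choose independent uniformly random maps $\chi_u:\{1,\dots,g\}\to\{1,\dots,h\}$. A *hit* of the request $(u,v,c,c')$ is a vertex $z\in Z_u\cap Z_v$ with
$$\chi_u(c_u(z))=\chi_u(c)\qquad\text{and}\qquad\chi_v(c_v(z))=\chi_v(c').$$
For each block, form the zero-one $N\times D$ matrix $X$ in which $X[(u,i),z]=1$ exactly when $z\in Z_u$ and $\chi_u(c_u(z))=i$. The number of hits of the request in the block is the entry of $XX^{\mathsf T}$ in row $(u,\chi_u(c))$ and column $(v,\chi_v(c'))$.

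We compute these entries for all requests. Whenever an entry is nonzero, we scan the vertices $z\in Z_u$ of the block with $c_u(z)=c$, and report those lying in the requested cell. Every vertex of the cell is a hit, so none is missed.

First we bound the cost of the products. For each block, fewer than $gn^2=O(N^2n^{-\delta'})$ entries are needed. As $n^\theta\le D\le n^{0.1}$, Theorem 3.2 applies with $\kappa=\delta'$. Including the preparation of $X$, of the wanted positions and of the lists to be scanned, a block costs
$$O\big(N^2D^{-\gamma(\delta')}+N^2n^{-\delta'}+ND\big)=O(N^2n^{-2\tau})=O(n^{2-\tau}D).$$
Summing over blocks and pivots gives expected time $O(n^{3-\tau+3\delta})=O(n^{3-\delta})$.

Next we bound the cost of the scans. There are fewer than $n^2g^{q+1}$ active cells of level $q+1$, and they do not depend on any random choice. Fix one that contains $s$ vertices, and let $\pi:=g^{q+1}n^{\delta'-1}$. The cell is requested only if it contains no pivot of level $q+1$. Its own vertices thus contribute at most $s(1-\pi)^s\le1/\pi$ hits in expectation, where a cell that is not requested has no hits.

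Given the pivots, any other vertex of $Z_u\cap Z_v$ is a hit with probability $1/h$ if exactly one of its two indices agrees with $(c,c')$, and with probability $1/h^2$ if neither does. We have $h\ge n^{\delta'}$ and $h^2\ge n^{\theta+\delta'}$. The expected number of hits is therefore at most
$$\frac1\pi+\frac{2K\sigma_{q+1}}h+\frac{K\sigma_q}{h^2}=O\Big(\frac{n^{1-\delta'}}{g^{q+1}}\Big).$$

Now fix the pivots and the maps $\chi_u$, and suppose that the request has $T$ hits. A vertex that is not a hit is scanned with probability at most $T/J$, and at most $K\sigma_{q+1}$ vertices have $c_u(z)=c$. The expected number of scanned vertices is thus at most
$$T(1+K\sigma_{q+1}/J)\le T(1+D/g)=O(Tn^{\delta'-\tau}).$$
Summing over the active cells gives expected time $O(n^{3-\tau})$. □

Once a requested cell is listed, a sweep with a balanced search tree evaluates the last term of (3.2) at the keys of each of its vertices. This decides membership in $S$ in $O(\log n)$ time per vertex and completes Step 2(d). Steps 2(b) and 2(c) cost $O(gH)$ per edge and level, plus constant time per edge and pivot. At the end we apply Proposition 3.3 to every edge, in $O(n^2M\log n)$ total time.

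In Setting I there are no random choices and no requests, and $g=\sigma_0=O(M)$. The total time is $M^2n^{\omega+o(1)}$. For $M>n$, this bound already follows from Theorem 2.3.

In Setting II, Step 2(a) takes expected time
$$\sum_{q<L}g^qn^{\delta_q}\cdot g\sigma_qn^{\omega+o(1)}\le n^{\omega+\mu+2\theta+o(1)}=O(n^{3-\theta}).$$
Step 2(d) takes expected time $O(n^{3-\delta_0}\log n)$, and all other work takes expected time $O(n^{3-\theta})$. This proves our main result.

**Theorem 3.6.** *Consider the extensive 1-median problem with radius, with arbitrary positive vertex weights and integer edge lengths in $[1,M]$.*

(i) *It is solvable deterministically in $M^2|V|^{\omega+o(1)}$ time.*

(ii) *For every fixed $0<\mu<3-\omega$, there are $\delta>0$ and a randomized algorithm that, when $M\le|V|^\mu$, always returns an optimal ball and has expected running time $O(|V|^{3-\delta})$.*

Only part (ii) uses Theorem 3.2. Its constant $\delta$ is very small, and we have not tried to optimize it.

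## 4. ON LOWER BOUNDS

The *Orthogonal Vectors Hypothesis* (OVH) concerns two sets of $N$ vectors in $\{0,1\}^c$. It states that for no $\varepsilon>0$ can a bounded-error randomized algorithm decide in $N^{2-\varepsilon}c^{O(1)}$ time whether a vector of the first set is orthogonal to a vector of the second; see Williams [19]. The refutation of the APSP and 3SUM hypotheses in [2] does not apply to it.

Encoding coordinates by intermediate vertices goes back to Roditty and Vassilevska Williams [15], and unbalanced vector sets were used for cubic bounds by Majdoddin [8]. In our construction, the position of the center inside an edge helps to select a vector.

Let vectors $p_i$ $(i\le n_1)$ and $q_{j,s}$ $(j\le n_2,\ s\le T)$ in $\{0,1\}^c$ be given, with all indices starting at 1. Put $\ell:=T+1$. The graph has vertices $o,o',u_i,v_j,h_m,z_{s,m}$, where $m\le c$. For all values of the indices it has the following edges.

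| Edge | Length |
|---|---|
| $(u_i,v_j)$ | $\ell$ |
| $(o,u_i)$ and $(o',v_j)$ | $5\ell+1$ |
| $(u_i,h_m)$ | $3\ell+p_i[m]$ |
| $(h_m,z_{s,m})$ | $3\ell-s$ |
| $(v_j,z_{s,m})$ | $5\ell+s+q_{j,s}[m]$ |

All lengths lie in $[\ell,6\ell]$. We take unit weights and $\alpha=\beta=1$, so that $f(x)=\max_{z\in V}d(x,z)$.

**Proposition 4.1.** *The optimal value is at most $6\ell$ if and only if some $p_i$ is orthogonal to some $q_{j,s}$.*

*Proof.* From the point $x_t$ of $(u_i,v_j)$ there are two *direct routes* to $z_{s,m}$, one through $u_i$ and $h_m$, and one through $v_j$. Their lengths are
$$6\ell+(t-s)+p_i[m]\qquad\text{and}\qquad 6\ell-(t-s)+q_{j,s}[m]. \tag{4.1}$$

Suppose that $p_i$ is orthogonal to $q_{j,t}$ for some $t\in\{1,\dots,T\}$, and take $x=x_t$ on $(u_i,v_j)$. The first number in (4.1) is at most $6\ell$ for $s>t$, and the second is at most $6\ell$ for $s<t$. For $s=t$, one of them equals $6\ell$ by orthogonality. All $u_{i'}$ and $v_{j'}$ are within $2\ell$ of $x$, all $h_m$ are within $4\ell$, and $o,o'$ are within $6\ell$. Hence $f(x)\le6\ell$.

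Conversely, let $f(x)\le6\ell$. Since $d(x,o)\le6\ell$, the point $x$ lies on an edge at $o$ or within distance $\ell-1$ of some $u_i$. Likewise, it lies on an edge at $o'$ or within distance $\ell-1$ of some $v_j$. No edge is shorter than $\ell$, so $x=x_t$ on an edge $(u_i,v_j)$ with $1\le t\le T$.

Put $s:=\lfloor t\rfloor$, fix $m$, and take a shortest path from $x$ to $z_{s,m}$. It reaches its first vertex of type $z$ by a subpath of the form $u_{i'}h_{m'}z_{s',m'}$ or $v_{j'}z_{s',m'}$. This subpath has length at least $5\ell+1$. The whole path has length at most $6\ell$, so it contains no other complete edge and is a direct route. If $p_i[m]=q_{j,s}[m]=1$, then both numbers in (4.1) exceed $6\ell$, because $0\le t-s<1$. This is impossible. As $m$ was arbitrary, $p_i$ is orthogonal to $q_{j,s}$. □

Fix $0\le\lambda\le1$ and $0<\mu\le1$. Given two sets of $N$ vectors, put
$$\nu:=\lceil\sqrt N\rceil,\qquad n_1:=\nu,\qquad n_2:=\lceil\nu^\lambda\rceil,\qquad T:=\lceil\nu^\mu\rceil.$$
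Split the first set into parts of size $n_1$ and the second into parts of size $n_2T$, repeating vectors where necessary. There are $O(N^2/\nu^{1+\lambda+\mu})$ pairs of parts.

The graph of each pair is built in $O(\nu^{1+\lambda}c)$ time. Let $n:=C\nu c$ for a sufficiently large constant $C$. Then the graph has at most $n$ vertices, at most $n^{1+\lambda}$ edges, and lengths at most $n^\mu$. Suppose that such instances can be solved in $O(n^{1+\lambda+\mu-\varepsilon})$ time. By Proposition 4.1, the vector problem is then decided in $N^{2-\min\{\varepsilon,\mu\}/2}c^{O(1)}$ time. This gives the following result.

**Theorem 4.2.** *Assume OVH, and fix $0\le\lambda\le1$, $0<\mu\le1$ and $\varepsilon>0$. No algorithm, even a randomized one, solves the extensive 1-median problem with radius in $O(n^{1+\lambda+\mu-\varepsilon})$ time on all graphs with at most $n$ vertices, at most $n^{1+\lambda}$ edges and integer lengths at most $n^\mu$. This holds already for unit weights and $\alpha=\beta=1$.*

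For $\mu=1$, the exponent matches Theorem 2.3 for every $\lambda$. The instances above are absolute 1-center instances, so under OVH the exponent in the bound of Kariv and Hakimi [7] is also optimal. The same lower bound holds for the minimum diameter spanning tree, whose diameter is twice the optimal value of the absolute 1-center problem [5].

## 5. CONCLUSIONS

We reduced the extensive 1-median problem with radius on each edge to three weight distributions. This lowers the $O(|E||V|^3)$ bound of [9] to $O(|E||V|\log|V|)$ for real lengths and to $O(|E||V|)$ for polynomially bounded integer lengths. Under OVH, neither bound can be improved by a polynomial factor. Computing the distributions for all edges together gives truly subcubic expected time for integer lengths at most $|V|^\mu$, for each fixed $\mu<3-\omega$.

Two questions remain open. The first is whether $O(|E||V|+|V|^2\log|V|)$ time is possible for real lengths. The second, which arises only if $\omega>2$, is whether truly subcubic time is possible for $3-\omega\le\mu<1$.

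## REFERENCES

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou, *More asymmetry yields faster matrix multiplication*, Proc. SODA, 2025.

[2] J. Alman, V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783 (2026).

[3] N. Alon, Z. Galil, O. Margalit, *On the exponent of the all pairs shortest path problem*, J. Comput. System Sci. **54** (1997), 255–262.

[4] T.M. Chan, V. Vassilevska Williams, Y. Xu, *Fredman's trick meets dominance product: fine-grained complexity of unweighted APSP, 3SUM counting, and more*, Proc. STOC, 2023.

[5] R. Hassin, A. Tamir, *On the minimum diameter spanning tree problem*, Inform. Process. Lett. **53** (1995), 109–111.

[6] J. Kalcsics, S. Nickel, J. Puerto, A. Tamir, *Algorithmic results for ordered median problems*, Oper. Res. Lett. **30** (2002), 149–158.

[7] O. Kariv, S.L. Hakimi, *An algorithmic approach to network location problems. I: The p-centers*, SIAM J. Appl. Math. **37** (1979), 513–538.

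[8] R. Majdoddin, *Thin matrix products up to $D\le N^{0.172}$ and lossless reductions for 3SUM, Exact Triangle and APSP, with 3SUM over abelian groups and a dichotomy for coordinatewise problems*, arXiv:2610.17420 (2026).

[9] T.H.N. Nhan, N.T. Hung, K.T. Nguyen, *The extensive 1-median problem with radius on networks*, Opuscula Math. **44** (2024), 135–149.

[10] W. Ogryczak, A. Tamir, *Minimizing the sum of the k largest functions in linear time*, Inform. Process. Lett. **85** (2003), 117–122.

[11] W. Ogryczak, M. Zawadzki, *Conditional median: a parametric solution concept for location problems*, Ann. Oper. Res. **110** (2002), 167–181.

[12] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint (2026), github.com/openai/math.

[13] R. Pagh, *Compressed matrix multiplication*, ACM Trans. Comput. Theory **5** (2013), Article 9.

[14] D. Papadias, Y. Tao, G. Fu, B. Seeger, *Progressive skyline computation in database systems*, ACM Trans. Database Syst. **30** (2005), 41–82.

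[15] L. Roditty, V. Vassilevska Williams, *Fast approximation algorithms for the diameter and radius of sparse graphs*, Proc. STOC, 2013.

[16] A. Shoshan, U. Zwick, *All pairs shortest paths in undirected graphs with integer weights*, Proc. FOCS, 1999.

[17] A. Tamir, *The k-centrum multi-facility location problem*, Discrete Appl. Math. **109** (2001), 293–307.

[18] M. Thorup, *Undirected single-source shortest paths with positive integer weights in linear time*, J. ACM **46** (1999), 362–394.

[19] R. Williams, *A new algorithm for optimal 2-constraint satisfaction and its implications*, Theoret. Comput. Sci. **348** (2005), 357–365.

[20] J. Zhang, *The connected k-vertex one-center problem on graphs*, arXiv:2412.18001.
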